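# How far can mixed-effects analyses of parallel cluster randomized trials with a baseline period be improved? Sharp limits on bias and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a parallel cluster randomized trial with a baseline period (PB-CRT), informative cluster sizes make the usual mixed-effects estimators inconsistent for the participant-average and cluster-average treatment effects. Lee and Li (2024) left open how to weight these models when sizes differ between periods, and whether doing so is worthwhile. We study linear mixed models with period and treatment fixed effects and a covariance that is common to both arms. The covariance is linear in finitely many parameters and may depend on the sizes in any prespecified way. We assume 1:1 randomization, sizes unaffected by treatment, and many clusters.

We classify the consistent models. However many variance components it has, such a model can tune its baseline adjustment through only one scalar. We measure the cost by the worst-case variance ratio to an explicit consistent benchmark, over populations that follow the exchangeable model. The least possible cost is $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ when baseline sizes span a ratio $\kappa$ and follow-up sizes are unrestricted. It is 2, the cost of the fixed-effects model, when sizes are equal across periods and unbounded. Simple weights attain both values.

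In the second setting we also find the exact trade-off between bias and cost for weighted exchangeable and nested-exchangeable models. If the two periods are weighted alike, any reduction in the worst-case bias of the exchangeable model forces a cost of at least 2. Strongly down-weighting the follow-up period brings the cost close to 1 and leaves a small bias.

# 1. Introduction

Cluster randomized trials usually target the participant-average treatment effect (pATE) or the cluster-average treatment effect (cATE). The two can differ when treatment effects vary with cluster size, a situation known as informative cluster size (Kahan et al., 2023). Inverse-size weights recover the cATE under working independence (Williamson et al., 2003), but generally fail when combined with an exchangeable correlation (X. Wang et al., 2022).

Lee and Li (2024) examined this problem in the PB-CRT. They compared the independence estimating equation (IEE) with the fixed-effects (FE), exchangeable mixed-effects (EME) and nested-exchangeable mixed-effects (NEME) models. They also studied the inverse-size weighted versions, IEEw, FEw, EMEw and NEMEw. With equal sizes in the two periods, the IEE and FE analyses are consistent. The mixed models are not, although the bias of EME and EMEw is unexpectedly small. For unequal sizes, the authors left open how a mixed model should be weighted and whether one would want to.

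Related work treats crossover trials (Lee et al., 2025) and fixed-effects models in longer designs (Lee & Li, 2026). Consistency can be restored by augmenting or standardizing a fitted model (B. Wang et al., 2024; Li et al., 2025), or by adding an interaction to its mean (Lee, Harhay & Li, 2026). These papers evaluate or construct particular estimators. We know of no lower bound that holds over all choices of weights and random effects in the mixed model itself.

In this article we prove such bounds and show that they are attained. We obtain:

i. a classification of the consistent linear mixed models, and the only weights that make the EME or NEME model consistent (Theorem 1 and Corollary 1);

ii. the exact worst-case variance cost of consistency, in two settings for the sizes (Theorem 2);

iii. the exact trade-off between bias and variance for weighted EME and NEME models, when sizes are equal across periods and unbounded (Theorem 3).

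Sections 2 and 3 define the estimands and models. Sections 4 and 5 state the results, and Section 6 evaluates them in the simulation design and case study of Lee and Li. Section 7 discusses their scope. All proofs are in the Appendix.

# 2. Potential outcomes, estimands & reference populations

We sample $I$ clusters independently and randomize half of them to treatment in the follow-up period ($S_i=1$). Period $j=0$ is the baseline and $j=1$ is the follow-up. Cluster $i$ has sizes $K_i=(K_{i0},K_{i1})$ and cell means $\bar Y_i=(\bar Y_{i0},\bar Y_{i1})'$. Assignment affects neither the sizes nor the baseline outcomes. We often drop the index $i$, and write $K$ for the common size when $K_0=K_1$.

The sizes belong to a given set $\mathcal K$. A *population* is any distribution of clusters with finitely many size values in $\mathcal K$ and finite outcome variances. Let $\Delta=\bar Y_1(1)-\bar Y_1(0)$ be a cluster's mean treatment effect. Both estimands have the form

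$$\delta_\omega=\frac{E[\omega\Delta]}{E[\omega]},\qquad \omega=K_1\ \text{for the pATE},\qquad \omega=1\ \text{for the cATE}.$$

We assess bias over all populations. We assess variance in *reference populations*, where

$$Y_{ijk}=\mu+\Phi_j+\delta S_i\mathbf 1(j=1)+\alpha_i+\gamma_{ij}+e_{ijk}.$$

The three random terms are centered normal variables, independent of each other and of $K_i$, with variances $\tau_\alpha^2$, $\tau_\gamma^2$ and $\sigma_w^2>0$. A reference population is *exchangeable* if $\tau_\gamma^2=0$. Every estimator below converges to $\delta$ in a reference population, so their variances are comparable. We write

$$m_j=\tau_\gamma^2+\sigma_w^2/K_j .$$

# 3. Analytic models

## 3.1 Linear mixed models

Let $Z_i$ have rows $(1,0,0)$ and $(0,1,S_i)$. We consider the estimator $\hat\delta$ that solves

$$\sum_{i=1}^I Z_i'\,\Sigma_{K_i}(\hat\theta)^{-1}\{\bar Y_i-Z_i(\hat\mu_0,\hat\mu_1,\hat\delta)'\}=0,\qquad \Sigma_K(\theta)=\sum_{r=1}^R\theta_rA_r(K). \tag{3.1}$$

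The $A_r(K)$ are prespecified symmetric $2\times2$ matrices that depend on $K$ in any way. The parameter $\theta$ ranges over a set $\Theta\subset\mathbb R^R$ with nonempty interior, on which every $\Sigma_K(\theta)$ is positive definite. We call (3.1) a *linear mixed model*.

To see what this covers, take a Gaussian model for participant-level data with period and treatment fixed effects. Suppose its covariance is linear in $\theta$, depends on the cluster only through $K$, and treats participants in a cell symmetrically. Allow a cluster weight $c(K)>0$ on the log-likelihood. Within-cell contrasts have model mean zero and are uncorrelated with the cell means. The fixed effects therefore solve (3.1), with $\Sigma_K$ equal to the working covariance of the cell means divided by $c$.

The class thus includes unstructured cluster-period effects, random slopes on functions of size, and separate variance components for size strata.

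## 3.2 Weighted EME and NEME models

An important subclass is

$$\Sigma_K(\theta)=\frac1c\begin{pmatrix}\theta_\alpha+n_0&\theta_\alpha\\ \theta_\alpha&\theta_\alpha+n_1\end{pmatrix},\qquad n_j=\frac{\theta_\gamma}{d_j}+\frac{\theta_w}{a_j}. \tag{3.2}$$

The working variance components are $\theta_\alpha\ge0$, $\theta_\gamma\ge0$ and $\theta_w>0$, with $\theta_\gamma$ omitted in the EME model. The cluster weight $c$, cell weights $d_j$ and *effective sizes* $a_j$ are prespecified positive functions of $K$. Table 1 gives examples.

**Table 1.** Weightings of the form (3.2). Here $w_j$ is a participant-level weight. The pseudo-likelihood is that of Pfeffermann et al. (1998) and Rabe-Hesketh and Skrondal (2006).

| Weighting | $c$ | $d_j$ | $a_j$ |
|---|---|---|---|
| EME, NEME | $1$ | $1$ | $K_j$ |
| EMEw, NEMEw (equal sizes) | $1/K$ | $1$ | $K$ |
| Precision weights (residual variance $\theta_w/w_j$) | $1$ | $1$ | $w_jK_j$ |
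| Three-level pseudo-likelihood | $c$ | $d_j$ | $d_jw_jK_j$ |
| *Equalized* | $\omega$ | $1$ | $1$ |
| *$q$-discounted* EME (equal sizes) | $\omega/K$ | not used | $a_0=K,\ a_1=K/q$ |

For the cATE, the equalized model is the usual mixed model with precision weights $1/K_{ij}$. The 1-discounted model is EME for the pATE and EMEw for the cATE.

# 4. Convergence of the estimators

## 4.1 Probability limit and worst-case bias

Two functions of $(K,\theta)$ describe a model:

$$\lambda=\left(\Sigma_{11}-\Sigma_{01}^2/\Sigma_{00}\right)^{-1},\qquad \beta=\Sigma_{01}/\Sigma_{00}.$$

In large samples, $\hat\delta$ compares the arms on the adjusted outcome $\bar Y_1-\beta\bar Y_0$, giving each cluster weight $\lambda$. We call $\beta$ the *baseline coefficient*. In model (3.2),

$$\beta=\frac{\theta_\alpha}{\theta_\alpha+n_0},\qquad \lambda=\frac{c}{n_1+\beta n_0}. \tag{4.1}$$

If $\hat\theta\xrightarrow{P}\theta\in\Theta$, then (Appendix A.1)

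$$\hat\delta\xrightarrow{P}\delta(\theta)=E[\lambda\Delta]/E[\lambda]. \tag{4.2}$$

This extends Equation 4.10 of Lee and Li.

The *worst-case bias* $B$ is the supremum, over $\theta$ and over populations, of $|\delta(\theta)-\delta_\omega|$ divided by the range of $E[\Delta\mid K]$. We call a model *consistent* if $B=0$.

**Lemma 1.** *Let $g=\lambda/\omega$ and $D=\sup_{\theta,K,K'}g(K,\theta)/g(K',\theta)$. Then*

$$B=\frac{\sqrt D-1}{\sqrt D+1},$$

*with $B=1$ if $D=\infty$. For the Gaussian models of Section 3.1, $B$ is unchanged if $\theta$ is taken in each population to be a maximizer of the expected weighted log-likelihood.*

The last statement shows that maximum likelihood fitting does not avoid the unfavorable values of $\theta$.

## 4.2 Which models are consistent?

**Theorem 1.** *For any $\mathcal K$ and either estimand, a linear mixed model is consistent if and only if one of the following holds.*

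*(a) The coefficient $\beta$ does not depend on $\theta$, and $\lambda/\omega$ does not depend on $K$.*

*(b) There are a matrix $\Sigma^\circ(\theta)$ and functions $s(K)\ne0$ and $u(K)$ such that*

$$\omega\,\Sigma_K(\theta)=T_K\,\Sigma^\circ(\theta)\,T_K',\qquad T_K=\begin{pmatrix}s(K)&0\\u(K)&1\end{pmatrix}.$$

*In both cases there are real functions $f$, $h$ and $t$ with*

$$\beta(K,\theta)=f(K)+h(K)\,t(\theta). \tag{4.3}$$

Adding variance components therefore cannot give a consistent model more than one degree of freedom for baseline adjustment. For the standard models, the condition determines the weights.

**Corollary 1.** *A weighted EME model is consistent if and only if $a_0$, $a_1$ and $c/\omega$ are constant on $\mathcal K$. A weighted NEME model is consistent if and only if, in addition, $d_0$ and $d_1$ are constant.*

This answers the question of how to weight when sizes differ between periods. The inverse sizes must enter at the participant level, so that they cancel $K_j$ inside the covariance. No prespecified cluster-level weight can do this. Sufficiency is closely related to analyzing cell means (Teerenstra et al., 2012), and to resampling equally many members from each cluster (Chiang & Lee, 2008). The new part is necessity.

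# 5. Evaluation of efficiency

In a reference population, $\sqrt I(\hat\delta-\delta)$ is asymptotically normal with variance (Appendix A.1)

$$V(\theta)=\frac{4E[\lambda^2v(\beta)]}{(E[\lambda])^2},\qquad v(\beta)=\tau_\alpha^2(1-\beta)^2+\beta^2m_0+m_1. \tag{5.1}$$

The same formula covers IEE and IEEw, with $\lambda=\omega$ and $\beta=0$. With equal sizes it covers FE and FEw, with $\lambda=\omega$ and $\beta=1$.

The function $v$ is minimized at $\beta_{\rm opt}=\tau_\alpha^2/(\tau_\alpha^2+m_0)$. Our benchmark is

$$V_{\rm opt}=\frac{4E[\omega^2v(\beta_{\rm opt})]}{(E[\omega])^2}.$$

A consistent estimator attains it. First estimate the variance components from the unweighted NEME model. Then hold them fixed and apply the cluster weight $\omega(n_1+\beta n_0)$. By (4.1), this makes $\lambda=\omega$ whatever the estimates are. This estimator is in the spirit of B. Wang et al. (2024). It lies outside (3.1), because its weight depends on $\theta$.

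The *worst-case cost* of a model is

$$\Lambda=\sup\ \inf_{\theta\in\Theta}\frac{V(\theta)}{V_{\rm opt}},$$

where the supremum is over exchangeable reference populations. The infimum gives the model its best parameter in each population. A lower bound on $\Lambda$ therefore applies to any estimator of $\theta$ that converges in $\Theta$. Populations with a single size show that $\Lambda\ge1$.

## 5.1 The cost of consistency

**Theorem 2.** *The following hold for either estimand.*

*(a) Let $\mathcal K=\{(K_0,K_1):k\le K_0\le k',\ K_1\ge1\}$ for integers $k<k'$, and let $\kappa=k'/k$. Every consistent linear mixed model has*

$$\Lambda\ge C_\kappa:=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

*The equalized EME and NEME models attain equality.*

*(b) Let $\mathcal K$ be any infinite set of sizes with $K_0=K_1$. Every consistent linear mixed model has $\Lambda\ge2$. The equalized models attain equality, as do FE for the pATE and FEw for the cATE.*

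By part (b), no consistent linear mixed model has a better guarantee over unbounded sizes than the fixed-effects analysis recommended by Lee and Li. By part (a), the unavoidable cost grows like $\sqrt\kappa/4$ once follow-up sizes are free.

The upper bounds for the equalized model use the common baseline coefficient

$$\bar\beta=\frac{\tau_\alpha^2}{\tau_\alpha^2+E[\omega^2m_0]/E[\omega^2]}, \tag{5.2}$$

which can be estimated from an unweighted fit. For bounded sizes, this model does much better than the factor 2.

**Proposition 1.** *Consider any reference population, exchangeable or not, whose baseline sizes span a ratio of at most $\kappa$.*

*(a) The equalized model with coefficient (5.2) has $V/V_{\rm opt}\le C_\kappa$. If $K_0=K_1$, the bound improves to $2C_\kappa/(1+C_\kappa)$.*

*(b) Suppose $K_0=K_1$ and the target is the cATE. The variance of that model is at most the variances of IEEw and FEw, and at most those of EMEw and NEMEw at every $\theta$. If $P(K\ge2)>0$, maximum likelihood for the NEME model with precision weights $1/K$ has limiting coefficient (5.2).*

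## 5.2 Trading bias against variance

One might hope to accept a little bias and avoid the factor 2. For the standard models, this is possible only by weighting the two periods differently. Say that a weighting (3.2) has *imbalance at most $q$* if $a_0\le qa_1$ and $d_0\le qd_1$ for all $K$. Put

$$b_q=\left(\sqrt{q+1}-\sqrt q\right)^2,\qquad\text{so that}\quad b_1=3-2\sqrt2\approx0.17.$$

**Theorem 3.** *Let $\mathcal K$ be any infinite set of sizes with $K_0=K_1$, and let $q\ge1$. Consider weighted EME and NEME models with imbalance at most $q$.*

*(a) For either estimand, $B<b_q$ implies $\Lambda\ge2$.*

*(b) For the cATE, $B<1$ implies $\Lambda\ge\min\{2,(1+1/q)^2\}$.*

*(c) The $q$-discounted model has $B=b_q$. Its cost is $\Lambda=1$ for the pATE and $\Lambda=\min\{2,(1+1/q)^2\}$ for the cATE.*

The trade-off is thus a single step. Take $q=1$, which covers every rule that weights the two periods alike.

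- For the pATE, EME has $(B,\Lambda)=(3-2\sqrt2,\,1)$ and FE has $(0,2)$. Every weighting is matched or beaten on both criteria by one of these two.
- For the cATE, FEw matches or beats every weighting with a nontrivial bias guarantee, $B<1$.

Part (c) shows how to improve on these estimators. Discounting the follow-up period reduces the worst-case bias to about $1/(4q)$, while the cost stays at 1 for the pATE and tends to 1 for the cATE. By part (a), this much imbalance is necessary: achieving $B\le b<1$ with $\Lambda<2$ requires $q\ge(1-b)^2/(4b)$.

# 6. Numerical illustration

## 6.1 The simulation design

Table 2 evaluates (4.2) and (5.1) for the cATE in the design of Lee and Li. We fix the sizes at 20 and 100 with equal probability, and set $(\tau_\alpha^2,\tau_\gamma^2,\sigma_w^2)=(0.053,0.013,1)$.

**Table 2.** Large-sample values computed from the formulas. Bias is for effects of 0.2 and 0.5 in small and large clusters. Variance is for a constant effect. The working values are held at $(\theta_\alpha,\theta_w)=(0.053,1)$ for EMEw and at the generating values for NEMEw.

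| Estimator | Bias | $V/V_{\rm opt}$ |
|---|---|---|
| IEEw | 0 | 1.47 |
| FEw | 0 | 1.31 |
| EMEw | −0.015 | 1.10 |
| NEMEw | −0.054 | 1.42 |
| Equalized, with coefficient (5.2) | 0 | 1.02 |

## 6.2 The JIAH trial

Lee and Li did not fit weighted mixed models to the JIAH trial, because its sizes differ greatly between periods. The equalized model remains consistent in that situation.

Their Appendix A.5 lists follow-up sizes from 3 to 101 and baseline sizes from 46 to 138. Only the baseline ratio $\kappa=3$ enters Proposition 1(a). In any reference population with these sizes, the equalized model with coefficient (5.2) has variance within 8% of the benchmark for either estimand, since $C_3=1/2+1/\sqrt3\approx1.077$.

# 7. Discussion

A mixed model uses one covariance matrix to decide both how much each cluster counts and how strongly its baseline is subtracted. Efficiency calls for a baseline coefficient that varies with size in a way that depends on the intracluster correlation. Consistency requires relative cluster weights that do not depend on that correlation. Theorems 1 and 2 show that a covariance linear in its parameters cannot fully meet both demands.

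Lee and Li expected their conclusions to carry over to other multi-period designs. For participant averages, the repair by weighting does not. Consider a design with any number of periods, period fixed effects, and treatment effects $\Delta_j$ that depend only on current treatment. Call a period *randomized* if its treatment indicator is not constant. The weighted EME model, defined as in (3.2), converges to $\sum_jE[\lambda_j\Delta_j]/\sum_jE[\lambda_j]$, with $\lambda_j$ given in Appendix A.7.

**Proposition 2.** *Let the cell sizes be unrestricted. Weights $(c,a_j)$ that make $\lambda_j/K_j$ free of the sizes, for every $\theta$ and every randomized period $j$, exist if and only if all randomized periods share the same treatment indicator.*

This admits parallel designs with baseline periods. It excludes crossover designs, and stepped-wedge designs with three or more sequences.

Our results have three main limits. They are asymptotic in the number of clusters. They do not cover arm-specific covariances, covariances nonlinear in $\theta$, or mean models containing baseline outcomes or treatment-by-size interactions. Finally, the factor 2 is approached only as the ratio of sizes grows, so Proposition 1 is the better guide for a given trial.

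## 7.1 Conclusions

With equal and unbounded sizes, the worst-case guarantees of the FE and EME analyses cannot be improved by any weighting of the standard models that treats the two periods alike and keeps $B<1$. No consistent linear mixed model improves on the guarantee of FE. With moderate variation in baseline sizes, the equalized model is consistent and nearly attains the benchmark in reference populations. For the cATE, consistency needs only the precision weights $1/K_{ij}$.

# A Appendix

Let $P_\omega$ and $Q$ be the size distribution reweighted by $\omega$ and by $\omega^2$. Either can be made any finitely supported distribution on $\mathcal K$ by choosing the population. With $g=\lambda/\omega$ and $\bar g=E_\omega[g]$, Equation 5.1 gives

$$\frac{V(\theta)}{V_{\rm opt}}=\frac{E_Q[g^2v(\beta)]}{\bar g^{\,2}\,E_Q[v(\beta_{\rm opt})]},\qquad v(\beta_{\rm opt})=m_1+\frac{\tau_\alpha^2m_0}{\tau_\alpha^2+m_0}. \tag{A.1}$$

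## A.1 Limit, variance and Lemma 1

Replace $S_i$ by $S_i-\frac12$ in $Z_i$. This changes only the follow-up period effect. Since there are finitely many sizes, Slutsky's theorem within each size stratum lets us replace $\hat\theta$ by $\theta$ in what follows.

By randomization, $I^{-1}\sum_iZ_i'\Sigma_{K_i}^{-1}Z_i$ converges to a block-diagonal matrix with blocks $E[\Sigma_K^{-1}]$ and $E[\lambda]/4$. The follow-up row of $\Sigma_K^{-1}$ is $\lambda(-\beta,1)$, and

$$E[(S-\tfrac12)\lambda(\bar Y_1-\beta\bar Y_0)]=E[\lambda\Delta]/4 .$$

This proves (4.2). In a reference population, the errors $\epsilon_{ij}$ of the cell means are centered given $(K_i,S_i)$, so

$$\sqrt I(\hat\delta-\delta)=\frac{4}{E[\lambda]\sqrt I}\sum_i(S_i-\tfrac12)\lambda_i(\epsilon_{i1}-\beta_i\epsilon_{i0})+o_P(1).$$

The conditional variance of $\epsilon_1-\beta\epsilon_0$ is $v(\beta)$, which proves (5.1).

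**Proof of Lemma 1.** Fix $\theta$ and a population. Rescale so that $E[\Delta\mid K]\in[0,1]$ and the extreme values of $g$ on the support are $1$ and $D'$. The bias is zero if $D'=1$. Otherwise, convexity of the positive part gives

$$|\delta(\theta)-\delta_\omega|\le E_\omega[(g/\bar g-1)_+]\le\frac{(\bar g-1)(D'-\bar g)}{(D'-1)\bar g}\le\frac{\sqrt{D'}-1}{\sqrt{D'}+1}.$$

Equality holds for two sizes with effects 0 and 1 and $\bar g=\sqrt{D'}$. For the cATE, this is the extremal mixture in Section 5 of Lee and Li. Taking suprema gives the formula for $B$.

For the last statement, let $\Gamma_K(\theta)$ be the participant-level working covariance. Fix $\theta$, a size distribution and an effect profile $\Delta(K)$. Draw control outcomes from $N(0,\Gamma_K(\theta))$ and use the effects $\eta\Delta(K)$. Define

$$F(\theta')=E\big[c\{\log\det\Gamma_K(\theta')+\operatorname{tr}(\Gamma_K(\theta')^{-1}\Gamma_K(\theta))\}\big].$$

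Up to a constant, minus twice the expected weighted log-likelihood at $\theta'$ is at least $F(\theta')$, whatever the fixed effects. At $\theta$ with zero fixed effects, it equals $F(\theta)+O(\eta^2)$. Any maximizer $\theta_\eta$ therefore satisfies $F(\theta_\eta)-F(\theta)=O(\eta^2)$.

This difference is a positive combination of Gaussian Kullback–Leibler divergences. Hence $\Gamma_K(\theta_\eta)\to\Gamma_K(\theta)$ on the support as $\eta\to0$. The weights $\lambda$, and so the bias divided by the range of the effects, converge to their values at $\theta$. ∎

## A.2 Theorem 1 and Corollary 1

Let $x_K,y_K,z_K$ be the $00$, $01$ and $11$ entries of $\omega\Sigma_K(\theta)$. They are linear forms in $\theta$, with $x_K>0$ on $\Theta$, and $\beta=y_K/x_K$. By Lemma 1, the model is consistent exactly when

$$1/g=z_K-y_K^2/x_K$$

does not depend on $K$. Case (a) states this. In case (b) it holds because congruence by $T_K$ leaves this expression unchanged.

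Conversely, suppose the model is consistent. If every $y_K$ is a multiple of $x_K$, case (a) holds. Otherwise fix a size whose forms $(x,y,z)$ have $y$ not a multiple of $x$. For any $K$,

$$x\,x_K(z_K-z)=x\,y_K^2-x_K\,y^2 .$$

This polynomial identity holds on an open set, and hence on $\mathbb R^R$.

On the hyperplane $H=\{x=0\}$ it reads $x_Ky^2=0$. The form $y$ does not vanish identically on $H$, so $x_K$ does. Thus $x_K=ax$ for a constant $a>0$. Cancelling $x$ gives

$$a\,x(z_K-z)=y_K^2-ay^2 .$$

One of the linear forms $y_K\mp\sqrt a\,y$ must therefore vanish on $H$. So $y_K=s(y+ux)$ for constants $s=\pm\sqrt a$ and $u$, and substitution gives $z_K=z+2uy+u^2x$. These are the entries of $T_K\Sigma^\circ T_K'$, where $\Sigma^\circ$ has entries $(x,y,z)$. This is case (b).

In case (b), $\beta=u/s+s^{-1}\Sigma^\circ_{01}/\Sigma^\circ_{00}$, which is (4.3). In case (a), take $h=0$. ∎

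**Proof of Corollary 1.** Sufficiency follows from (4.1). For necessity, fix $(\theta_\gamma,\theta_w)$ and write

$$g=\frac c\omega\cdot\frac{\theta_\alpha+n_0}{(n_0+n_1)\theta_\alpha+n_0n_1}.$$

As a rational function of $\theta_\alpha$, this has a zero at $-n_0$ and a distinct pole at $-n_0n_1/(n_0+n_1)$. It therefore determines $n_0$, $n_1$ and $c/\omega$. If $g$ is free of $K$, so are all three. Taking $\theta_\gamma=0$ shows that the $a_j$ are constant. For the NEME model, taking $\theta_\gamma=1$ then shows that the $d_j$ are constant. ∎

## A.3 Proposition 1

**(a)** The case $\tau_\alpha^2=0$ is immediate, so rescale to $\tau_\alpha^2=1$. Put $\phi(m)=m/(1+m)$ and $\bar m_j=E_Q[m_j]$. The coefficient (5.2) minimizes $E_Q[v(\beta)]$ over constants $\beta$, and gives

$$\frac V{V_{\rm opt}}=\frac{\bar m_1+\phi(\bar m_0)}{\bar m_1+E_Q[\phi(m_0)]}. \tag{A.2}$$

Let $m_0$ range over $[L,U]$, where $U\le\kappa L$. We use the chord argument familiar from Kantorovich's inequality. Concavity gives

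$$E_Q[\phi(m_0)]\ge\frac{LU+\bar m_0}{(1+L)(1+U)}.$$

Also $(1+\bar m_0)(LU+\bar m_0)\ge\bar m_0(1+\sqrt{LU})^2$. Hence

$$\frac{\phi(\bar m_0)}{E_Q[\phi(m_0)]}\le\frac{(1+L)(1+U)}{(1+\sqrt{LU})^2}=1+\frac{(\sqrt U-\sqrt L)^2}{(1+\sqrt{LU})^2}\le1+\frac{(\sqrt U-\sqrt L)^2}{4\sqrt{LU}}\le C_\kappa .$$

So (A.2) is at most $C_\kappa$. If $K_0=K_1$, then $\bar m_1=\bar m_0\ge\phi(\bar m_0)$, and (A.2) is at most $2/(1+1/C_\kappa)$.

**(b)** IEEw and FEw use the constant coefficients 0 and 1, so they cannot beat (5.2). For EMEw and NEMEw, put

$$r_+=\lambda(1+\beta)=\frac1{\theta_\gamma K+\theta_w},\qquad r_-=\lambda(1-\beta)=\frac1{(\theta_\gamma+2\theta_\alpha)K+\theta_w}.$$

With $m=m_0=m_1$, we have $\lambda=(r_++r_-)/2$ and

$$\lambda^2v(\beta)=\tau_\alpha^2r_-^2+m(r_+^2+r_-^2)/2 .$$

The functions $r_\pm$ and $m$ are nonincreasing in $K$. Chebyshev's association inequality and Jensen's inequality give $E[mr_\pm^2]\ge E[m](E[r_\pm])^2$. Replacing $r_\pm$ by their means therefore keeps $E[\lambda]$ fixed and does not increase $V$. The result has constant $\lambda$ and $\beta$, so its variance is at least that given by (5.2).

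With precision weights $1/K$, the expected log-likelihood is the sum of a within-cell part and a cell-mean part. The first is uniquely maximized at

$$\theta_w=\sigma_w^2\,E[(K-1)/K]\,/\,E[K-1].$$

The second is maximized exactly when $\theta_\alpha=\tau_\alpha^2$ and $\theta_\gamma+\theta_w=E[m]$. These values are compatible with $\theta_\gamma\ge0$, because $E[(K-1)/K]\le E[K-1]\,E[1/K]$. They are therefore the limit of the maximum likelihood estimates, and (4.1) gives (5.2). ∎

## A.4 Populations used for the lower bounds

Suppose $K_0=K_1$ and fix $N\ge1$. Take a sequence of configurations, each with $N$ distinct small sizes $k_1,\dots,k_N$ and one large size $k_*$, such that $k_*/\max_lk_l\to\infty$. Set

$$\tau_\alpha^2=1,\qquad\tau_\gamma^2=0,\qquad\sigma_w^2=(k_*\max\nolimits_lk_l)^{1/2}.$$

Then $m(k_*)\to0$ and every $m(k_l)\to\infty$. Put $\varepsilon=m(k_*)^{1/2}$. Give $k_l$ the $Q$-probability $\varepsilon/\{N\,m(k_l)\}$, and give the rest to $k_*$, so that $Q(k_*)\to1$.

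We have $v(\beta_{\rm opt})=m+m/(1+m)$. The large size contributes at most $2\varepsilon^2$ to $E_Q[v(\beta_{\rm opt})]$, and the small sizes contribute $\varepsilon(1+o(1))$. Since $v(\beta)=(1-\beta)^2+m(1+\beta^2)$, Equation A.1 gives, uniformly in $\theta$,

$$\frac{V(\theta)}{V_{\rm opt}}\ge(1-o(1))\left[\frac{g_*^2}{\bar g^2}\,\frac{(1-\beta_*)^2}{\varepsilon}+\frac1N\sum_{l=1}^N\frac{g_l^2}{\bar g^2}(1+\beta_l^2)\right].$$

Subscripts here denote evaluation at $k_*$ or $k_l$.

Suppose $D$ and $\Lambda$ are finite. In each configuration choose $\theta$ with $V(\theta)/V_{\rm opt}\le\Lambda+o(1)$. Because $g_*/\bar g\ge1/D$ and $\varepsilon\to0$, we obtain

$$\beta_*\to1\qquad\text{and}\qquad\Lambda\ge\limsup\frac1N\sum_{l=1}^N\frac{g_l^2}{\bar g^2}(1+\beta_l^2). \tag{A.3}$$

## A.5 Theorem 2

The upper bounds for the equalized models follow from Proposition 1(a). For FE and FEw with equal sizes, $v(1)=2m\le2v(\beta_{\rm opt})$, with equality when $\tau_\alpha^2=0$.

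For the lower bounds, take a consistent model with $\Lambda<\infty$. Then $g=\bar g$ in (A.1). All populations below have $\tau_\gamma^2=0$.

**(a)** For $n\ge1$, give the sizes $(k,n)$ and $(k',n)$ the probabilities $\pi=1/(1+\sqrt\kappa)$ and $1-\pi$. They have the same $\omega$. By (4.3), their pair of baseline coefficients stays on a line $\ell_n\subset\mathbb R^2$ as $\theta$ varies. We use three choices of variance components.

First take $\tau_\alpha^2=1$ and let $\sigma_w^2\to0$. Then $V_{\rm opt}\to0$, while $V\ge4\pi\operatorname{dist}((1,1),\ell_n)^2$. So $(1,1)\in\ell_n$.

Next take $\tau_\alpha^2=0$. Then

$$V/V_{\rm opt}=1+nE[\beta^2/K_0]\ge n\pi\operatorname{dist}((0,0),\ell_n)^2/k' .$$

So $\operatorname{dist}((0,0),\ell_n)\to0$, and the lines $\ell_n$ converge to the diagonal.

Finally take $\tau_\alpha^2=1$ and $\sigma_w^2=\sqrt{kk'}$. Now $m_0$ takes the values $\kappa^{1/2}$ and $\kappa^{-1/2}$, with

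$$E[m_0]=1,\qquad E[m_0/(1+m_0)]=1/(2C_\kappa).$$

The function $E[(1-\beta)^2+\beta^2m_0]$ of the coefficient pair does not depend on $n$, is continuous, and tends to infinity with the norm of the pair. Its minimum over $\ell_n$ therefore tends to its minimum over the diagonal, which is $1/2$. Since $m_1\to0$ as $n\to\infty$, Equation A.1 gives $\Lambda\ge C_\kappa$.

**(b)** Take $\tau_\alpha^2=1$ and let $\sigma_w^2\to0$, as above. On every finite set of sizes, some real $t_0$ must satisfy $f+ht_0=1$. If $h$ is not identically zero, one size with $h\ne0$ determines $t_0$, so the same $t_0$ works for all sizes. After redefining $t$, we have in either case

$$\beta=1-h(K)\,t(\theta).$$

If $h(K)=0$ for some $K$, the population with that single size and $\tau_\alpha^2=0$ gives $\Lambda\ge2$. Otherwise choose sizes tending to infinity along which $|h|$ has a limit in $[0,\infty]$.

*The limit is finite and positive.* Use Appendix A.4 with $N=1$, taking both sizes ever further along this sequence. Then $\beta_*\to1$. Since $|1-\beta_1|=|1-\beta_*|\,|h(k_1)/h(k_*)|$, also $\beta_1\to1$. Equation A.3 gives $\Lambda\ge2$.

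*The limit is $0$ or $\infty$.* For any $N$ and any $M>1$, choose $N$ sizes whose values of $|h|$ differ pairwise by factors of at least $M^2$. Take $\tau_\alpha^2=0$ and $Q(K)\propto K$ on these sizes, so that

$$V/V_{\rm opt}=1+N^{-1}\sum_l\beta_l^2 .$$

For any $t$, at most one size has $|ht|\in(1/M,M)$. All the others have $|\beta_l|\ge1-1/M$. Thus $\Lambda\ge1+(1-1/N)(1-1/M)^2$. Let $N,M\to\infty$. ∎

## A.6 Theorem 3

By Lemma 1, $B<b_q$ is equivalent to $D<1+1/q$, and $B<1$ to $D<\infty$. For (a) and (b), we may assume that $D$ and $\Lambda$ are finite. Write $e=c/\omega$.

**Step 1: a common scale.** Take $\theta_\gamma=0$ and $\theta_w=1$. Then $1/g=1/(ea_1)$ at $\theta_\alpha=0$, and $1/g\to1/(ea_0)+1/(ea_1)$ as $\theta_\alpha\to\infty$. Comparison with one fixed size shows that both quantities are bounded away from $0$ and $\infty$ on $\mathcal K$. Since $a_0\le qa_1$, the same holds for $ea_0$ and $ea_1$ separately. In the NEME model, taking $\theta_\gamma=1$ and $\theta_w\to0$ gives the same conclusion for $ed_0$ and $ed_1$.

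Choose sizes tending to infinity along which these products converge and $e\to e_\infty\in[0,\infty]$. All sizes below are taken ever further along this sequence. There are positive $\nu_j(\theta)$, with $\nu_1\le q\nu_0$, such that, uniformly in $\theta$,

$$n_j=e\,\nu_j\,(1+o(1)),\qquad g=\frac{1+o(1)}{\nu_1+\beta\nu_0}. \tag{A.4}$$

When $\theta_\alpha>0$, the odds $(1-\beta)/\beta=n_0/\theta_\alpha$ are thus proportional to $e(K)$, up to a factor $1+o(1)$.

**Step 2: the case $0<e_\infty<\infty$.** Use Appendix A.4 with $N=1$. Since $\beta_*\to1$ and the ratio of the two odds tends to 1, we have $\beta_1\to1$. By (A.4), $g_1/g_*\to1$, and hence $g_1/\bar g\to1$. Equation A.3 gives $\Lambda\ge2$. This proves (a) and (b) in this case.

**Step 3: part (a) when $e_\infty\in\{0,\infty\}$.** Choose sizes with $e(K)/e(K')\to\infty$. Set $\theta_\gamma=0$, $\theta_w=1$ and $\theta_\alpha=\{e(K)e(K')\}^{1/2}$. Then $\beta(K)\to0$ and $\beta(K')\to1$. By (A.4),

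$$D\ge(\nu_1+\nu_0)/\nu_1\ge1+1/q .$$

So this case cannot occur when $B<b_q$.

**Step 4: part (b) when $e_\infty\in\{0,\infty\}$.** Use Appendix A.4 with $N$ small sizes whose pairwise ratios of $e$ tend to $0$ or $\infty$. Since $\beta_*\to1$, eventually $\theta_\alpha>0$. Pass to a subsequence on which every $\beta_l$ converges. The odds separate, so at most one of these limits lies in $(0,1)$.

For the cATE, $P_\omega=Q$ concentrates on $k_*$. As $D<\infty$, this gives $\bar g/g_*\to1$. By (A.4) and $\nu_1\le q\nu_0$,

$$\frac{g_l}{g_*}\ge(1-o(1))\frac{\nu_1+\nu_0}{\nu_1+\beta_l\nu_0}\ge(1-o(1))\frac{q+1}{q+\beta_l}.$$

The $l$th term in (A.3) thus has lower limit at least 2 if $\beta_l\to1$, and at least $(1+1/q)^2$ if $\beta_l\to0$. Therefore $\Lambda\ge(1-1/N)\min\{2,(1+1/q)^2\}$. Let $N\to\infty$.

**Step 5: part (c).** For the $q$-discounted model, (4.1) gives

$$g=\frac1{\theta_w(q+\beta)},\qquad\beta=\frac{K\theta_\alpha}{K\theta_\alpha+\theta_w}.$$

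Two widely separated sizes can have $\beta$ arbitrarily close to 0 and 1. So $D=1+1/q$ and $B=b_q$.

At the true variance components, $\beta=\beta_{\rm opt}$ and $v(\beta)=\sigma_w^2(1+\beta)/K$. For the pATE, this gives

$$\frac V{V_{\rm opt}}=\frac{E_\omega[g^2(1+\beta)]}{\bar g^{\,2}E_\omega[1+\beta]}.$$

As functions of $\beta$, $g$ decreases, while $1+\beta$ and $g(1+\beta)$ do not, because $q\ge1$. Two applications of Chebyshev's association inequality give

$$E_\omega[g^2(1+\beta)]\le\bar g\,E_\omega[g(1+\beta)]\le\bar g^{\,2}E_\omega[1+\beta].$$

So $\Lambda=1$.

For the cATE, the same parameters give $V/V_{\rm opt}\le D^2=(1+1/q)^2$ by (A.1). Letting $\theta_\alpha\to\infty$ instead gives the variance of FEw, so also $\Lambda\le2$. Part (b) supplies the matching lower bound. ∎

## A.7 Proposition 2

Let $X$ be a cluster's vector of treatment indicators and $C$ its covariance under randomization. Let $\mathcal R\neq\emptyset$ be the set of randomized periods. Normalize $\theta_w=1$, and let $a$ be the vector of effective sizes, with sum $a_+$. The working precision matrix of the cell means is

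$$W=c\left\{\operatorname{diag}(a)-\frac{\theta_\alpha\,aa'}{1+\theta_\alpha a_+}\right\}.$$

Centering $X$ as in Appendix A.1, the limiting equation for $\delta$ is $\sum_jE[\lambda_j(\Delta_j-\delta)]=0$, where

$$\lambda_j=(CW)_{jj}=c\,a_j\left\{C_{jj}-\frac{\theta_\alpha(Ca)_j}{1+\theta_\alpha a_+}\right\}.$$

Suppose $\lambda_j/K_j$ is free of the sizes for all $j\in\mathcal R$ and all $\theta_\alpha$. Setting $\theta_\alpha=0$ gives $ca_j=p_jK_j$ for constants $p_j>0$. Differentiating at $\theta_\alpha=0$ shows that $(Ca)_j$ is constant.

Now restrict all vectors and matrices to $\mathcal R$. Then $C\operatorname{diag}(p)K$ is a positive multiple of one fixed vector for every $K$. The size vectors span the whole space, so $C$ has rank one. Write $C=\xi\xi'$, where every $\xi_j\neq0$. The sum $\sum_j\xi_jp_jK_j$ has constant sign, and making one $K_j$ large shows that each $\xi_j$ has that sign. The binary variables $X_j$, $j\in\mathcal R$, therefore have correlation 1 and are identical.

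Conversely, suppose they are identical. Take $c=\sum_{j\in\mathcal R}K_j$, with $a_j=K_j/c$ on $\mathcal R$ and $a_j=1$ elsewhere. Then $a_+$ is constant and $(Ca)_j=C_{jj}$ on $\mathcal R$, so $\lambda_j/K_j$ is free of the sizes. ∎
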